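\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{\bf The Asymmetric Huber Periodogram at All Frequencies: An Exact Mixing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many ordinates of the asymmetric Huber periodogram (AHP) can be treated as independent scaled chi-square variables. Chen and Song obtained this limit at a fixed number of separated frequencies, assuming a central limit theorem for the scores. We remove that assumption and bound the approximation error on an arbitrary set of $q$ Fourier frequencies. The bound is in Kolmogorov distance for the ordinates and in total variation for the set of ordinates exceeding given levels. For strong mixing coefficients of order $\tau^{-1}(\log\tau)^{-b}$, the admissible range is exactly $1+\log q=o\{(\log n)^b\}$. The rate $o(1/\tau)$ suffices for fixed $q$, and the rate $o\{1/(\tau\log\tau)\}$ suffices for all frequencies at once. Neither $o$ can be replaced by $O$, even when the scores are white noise. We also justify a Fisher-type test over the whole Fourier grid, allow an estimated Huber threshold, and treat the quantile periodogram under polynomial mixing.
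\end{abstract}

\section{Introduction}
The ordinary periodogram (PG) supports inference mainly through one approximation: its ordinates at distinct Fourier frequencies behave like independent exponential variables. Confidence intervals for the spectrum use this approximation at neighboring frequencies, and the test of \cite{fisher} uses it at all frequencies. As a least squares statistic, however, the PG is sensitive to outliers and heavy tails.

Other regression losses lead to robust alternatives. \cite{li08,li12} introduced the Laplace periodogram and the quantile periodogram (QP). \cite{dette} derived their limit at finitely many frequencies, together with a uniform linearization, under $\beta$-mixing of order $\tau^{-a}$, $a>1$. \cite{cs} proposed the asymmetric Huber periodogram (AHP), which links these statistics to the PG. Their main theorem gives independent scaled $\chi^2_2$ limits at a fixed number of frequencies with distinct limits in $(0,\pi)$. It assumes a joint central limit theorem for the scores, their condition (C4), and gives no error bound. Their Fisher-type test is therefore confined to a fixed list of frequencies, and their smoothed intervals take the independence of adjacent ordinates as a working assumption.

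For the PG, \cite{sw} proved asymptotic independence of any fixed number of ordinates of a nonlinear causal process. The Gumbel limit of the largest ordinate is due to \cite{dm} for linear processes and to \cite{ll} under physical dependence. General Gaussian approximations in high dimensions start with \cite{cck13}. They have been extended to $\beta$-mixing data \citep{cck19}, to causal processes \citep{ccw,phys}, and to strong mixing at a stretched exponential rate \citep{ccw}. For a single sum of bounded strongly mixing variables, the critical rate is known to be $1/\tau$. The positive result is due to \cite{mp} and the counterexample to \cite{bradley}, following the uncorrelated examples of \cite{herrndorf}. We know of no corresponding threshold for the joint law of a growing number of ordinates, even for the PG.

In this paper, we find that threshold. Theorem~1 bounds the error of the independence approximation on any set of frequencies, and Theorem~2 shows that the resulting relation between the mixing rate and the number of frequencies is exact. The upper bound adapts the Lindeberg method of \cite{rio} to smooth functions of the whole sample, in the spirit of \cite{chatterjee}. All Fourier sums are driven by one scalar sequence, so the covariance inequality can be applied with no loss from the dimension. The lower bound uses rare sinusoidal bursts whose covariances cancel exactly.

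Section~2 fixes the notation. Section~3 states the results and their consequences for inference, and Section~4 concludes. The proofs are collected in Appendix~A.

\section{Asymmetric Huber Periodogram}
\subsection{Regression Form}
Fix $\alpha\in(0,1)$ and $\psi>0$. The asymmetric Huber loss is the convex function with $\rho_{\alpha,\psi}(0)=0$ and derivative
\[
\dot\rho_{\alpha,\psi}(u)=|\alpha-\one(u<0)|\max\{-\psi,\min(u,\psi)\}.
\]
For $n\ge3$, put $\omega_\nu=2\pi\nu/n$ and $\mathcal N_n=\{1,\dots,\lfloor(n-1)/2\rfloor\}$. Given $\nu\in\mathcal N_n$, let $\x_t=[1,\cos(\omega_\nu t),\sin(\omega_\nu t)]^\top$, and let $\hat{\bm\beta}$ be any measurable minimizer of $\sum_{t=1}^n\rho_{\alpha,\psi}(y_t-\x_t^\top\bm\beta)$. The AHP is
\begin{equation}\label{ahp}
I_\nu=\mathrm{AHP}_n(\omega_\nu,\alpha,\psi)=\frac n4(\hat\beta_2^2+\hat\beta_3^2).
\end{equation}

\subsection{Asymmetric Huber Spectrum}
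Let $\mu$ solve $\E\dot\rho_{\alpha,\psi}(y_t-\mu)=0$. Write $U_t=y_t-\mu$, $u_t=\dot\rho_{\alpha,\psi}(U_t)$, $\gamma(\tau)=\E u_0u_\tau$, and
\[
\eta^{-1}=\E\ddot\rho_{\alpha,\psi}(U_t)=\alpha\Pr(0<U_t<\psi)+(1-\alpha)\Pr(-\psi<U_t<0).
\]
The asymmetric Huber spectrum (AHS) and its Fej\'er mean of order $L$ are
\[
g(\omega)=\eta^2\sum_{\tau\in\mathbb Z}\gamma(\tau)e^{-\ii\omega\tau},\qquad
g_L(\omega)=\eta^2\sum_{|\tau|<L}\Big(1-\frac{|\tau|}L\Big)\gamma(\tau)e^{-\ii\omega\tau}.
\]
When $\gamma$ is absolutely summable, $g_L\to g$ uniformly and $g_L\ge\min g$.

\section{Asymptotic Analysis}
\subsection{Large Sample Theory}
We keep the first three conditions of \cite{cs} and do not assume their (C4). No moment of $y_t$ is needed.
\begin{itemize}
\item[C1.] $U_t$ has a bounded density near each of $-\psi$, $0$ and $\psi$, and $\eta^{-1}>0$.
\item[C2.] $\{y_t\}$ is strictly stationary and strongly mixing, with coefficients
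\[
a_\tau=\sup\{|\Pr(B\cap B')-\Pr(B)\Pr(B')|:B\in\sigma(y_t,t\le0),\ B'\in\sigma(y_t,t\ge\tau)\}.
\]
\item[C3.] $\sum_\tau|\gamma(\tau)|<\infty$.
\end{itemize}
Set $a_0=1$ and $S_L=\sum_{\tau=0}^{L-1}(\tau+1)a_\tau$. For a set $A\subset\mathcal N_n$ with $q\ge1$ elements and positive scales $\sigma=(\sigma_\nu)_{\nu\in A}$, define
\begin{equation}\label{eps}
\Lambda=1+\log q,\qquad \ell=\big\lceil\sqrt{n/\Lambda}\big\rceil,\qquad
\eps=\Lambda\Big\{\frac{S_\ell}{\ell}+\max_{\nu\in A}|\sigma_\nu-g_\ell(\omega_\nu)|\Big\}.
\end{equation}
The natural scales are $g(\omega_\nu)$ and $g_\ell(\omega_\nu)$. The Kolmogorov distance from independent variables $\sigma_\nu\chi_2^2/2$ is
\[
\Delta_n(A,\sigma)=\sup_{x\in[0,\infty)^A}\Big|\Pr(I_\nu\le x_\nu\text{ for all }\nu\in A)-\prod_{\nu\in A}(1-e^{-x_\nu/\sigma_\nu})\Big|.
\]
With independent standard exponential variables $E_\nu$, we also compare the exceedance sets
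\[
\mathcal X=\{\nu\in A:I_\nu>x_\nu\},\qquad \mathcal X^*=\{\nu\in A:\sigma_\nu E_\nu>x_\nu\}.
\]
Let $m=\sum_{\nu\in A}e^{-x_\nu/\sigma_\nu}$ be the expected size of $\mathcal X^*$.

\begin{theorem}\label{t1}
Assume (C1)--(C3) and let $g_*>0$. For every $n$, every nonempty $A\subset\mathcal N_n$, all scales $\sigma_\nu\ge g_*$ and all levels $x_\nu\ge0$,
\begin{equation}\label{main}
d_{\rm TV}(\mathcal X,\mathcal X^*)\le C(1+m)^{3/4}\eps^{1/4},\qquad \Delta_n(A,\sigma)\le C\eps^{1/5}.
\end{equation}
The constant $C$ depends only on $\alpha$, $\psi$, $g_*$, $\sum|\gamma(\tau)|$ and the marginal law. If the AHP is computed with a data-dependent threshold $\hat\psi$, both bounds hold after adding $\Pr(|\hat\psi-\psi|>n^{-0.49})$.
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.2.

The first bound covers every event defined by the number and the exact positions of the exceedances. The last assertion covers any root-$n$ consistent threshold.

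\begin{corollary}\label{c1}
Assume (C1)--(C3).
\begin{itemize}
\item[(i)] Let $a_\tau=o(1/\tau)$. If $q$ is fixed, $\nu_1,\dots,\nu_q\in\mathcal N_n$ are distinct and $\omega_{\nu_j}\to\lambda_j\in[0,\pi]$, then $(I_{\nu_j})_{j\le q}\xrightarrow{D}(g(\lambda_j)E_j)_{j\le q}$. The limits $\lambda_j$ may coincide.
\item[(ii)] Let $a_\tau=o\{1/(\tau\log\tau)\}$ and $\min g>0$. Then $\Delta_n(\mathcal N_n,\sigma)\to0$ for $\sigma_\nu=g_\ell(\omega_\nu)$. The same holds for $\sigma_\nu=g(\omega_\nu)$ if also $\sum_{\tau\ge k}|\gamma(\tau)|=o(1/\log k)$.
\item[(iii)] Let $a_\tau=O(\tau^{-a})$ with $1<a<2$, and $\min g>0$. Then $\Delta_n(\mathcal N_n,\sigma)=O(n^{-(a-1)/10}\log n)$ for $\sigma_\nu=g(\omega_\nu)$.
\end{itemize}
\end{corollary}
\noindent{\it Proof.} Given in Appendix A.2.

Part (i) yields the conclusion of Theorem~1 of \cite{cs} with a mixing rate in place of (C4). Parts (ii) and (iii) extend it to all $\lfloor(n-1)/2\rfloor$ ordinates. The next theorem shows that the mixing term in $\eps$ has the right form.

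\begin{theorem}\label{t2}
Let $h:[1,\infty)\to[1,\infty)$ be nondecreasing and slowly varying. Let $\mathcal P_h$ be the class of processes satisfying (C1)--(C3), $\min g>0$ and $a_\tau\le1/\{\tau h(\tau)\}$ for $\tau\ge1$. Let $1\le q=q_n\le|\mathcal N_n|$.
\begin{itemize}
\item[(i)] If $\Lambda/h(\ell)\to0$, then $\max_{|A|=q}\Delta_n(A,\sigma)\to0$ for every process in $\mathcal P_h$, where $\sigma_\nu=g_\ell(\omega_\nu)$.
\item[(ii)] There is a bounded process in $\mathcal P_h$ with constant AHS such that, for every sequence $q_n$ with $\Lambda/h(\ell)\not\to0$,
\[
\limsup_{n\to\infty}\ \max_{|A|=q}\ \inf_{\sigma\in(0,\infty)^A}\Delta_n(A,\sigma)>0.
\]
\end{itemize}
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.3.

For $h(\tau)=(1+\log\tau)^b$ with $b\ge0$, the criterion is $1+\log q=o\{(\log n)^b\}$. The cases $b=0$ and $b=1$ show that $o$ cannot be replaced by $O$ in the mixing rates of Corollary~\ref{c1}(i) and (ii), whatever scales are used. For $b=0$ and $q=1$, the proof gives failure along frequencies converging to any prescribed $\lambda\in(0,\pi)$. Thus (C1)--(C3) alone do not imply the limit of \cite{cs}.

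The method also reaches the limit $\psi\downarrow0$. For the QP, use the check loss in \eqref{ahp}, let $\mu$ be the $\alpha$-quantile, and define $g$ with $u_t=\alpha-\one(U_t\le0)$ and $\eta^{-1}=f_U(0)$, where $f_U$ is the density of $U_t$.

\begin{theorem}\label{t3}
Assume (C2) with $a_\tau=O(\tau^{-a})$ for some $a>1$. Suppose that $f_U$ exists and is Lipschitz near $0$, that $f_U(0)>0$, and that $\min g>0$. Then the QP satisfies $\Delta_n(\mathcal N_n,\sigma)=O(n^{-c})$ for $\sigma_\nu=g(\omega_\nu)$ and some $c=c(a)>0$.
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.4.

At a single quantile level, this extends the limit of \cite{dette} from finitely many frequencies to all of them, and from $\beta$-mixing to strong mixing with the same exponent.

\subsection{Confidence Intervals}
Let $\omega_\nu\to\lambda\in(0,\pi)$ and $\hat g=\sum_{|s|\le M}W_sI_{\nu+s}$, with nonnegative weights summing to one. Suppose $a_\tau=o(1/\tau)$ and $g(\lambda)>0$. For fixed $M$ and equal weights, Corollary~\ref{c1}(i) gives
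\[
2(2M+1)\,\hat g/g(\lambda)\xrightarrow{D}\chi^2_{2(2M+1)}.
\]
The smoothed interval of \cite{cs} therefore has the correct asymptotic coverage for every fixed span. For growing spans, their consistency theorem holds without its assumptions on the moments and covariances of the ordinates.

\begin{corollary}\label{c2}
Assume (C1)--(C3) and $a_\tau=o(1/\tau)$. If $M/n\to0$ and $\max_sW_s\to0$, then $\hat g\to g(\lambda)$ in probability.
\end{corollary}
\noindent{\it Proof.} Given in Appendix A.5.

\subsection{Fisher-Type Test}
Let $A=A_n$ have $q\ge2$ elements. The null hypothesis is that $g(\omega_\nu)=g_0$ for all $\nu\in A$, where $g_0>0$ is an unknown constant. The statistic is $\mathcal G_n=\max_{\nu\in A}I_\nu/\sum_{\nu\in A}I_\nu$.

\begin{theorem}\label{t4}
Assume (C1)--(C3) and the null hypothesis, and take $\sigma_\nu=g_0$ in \eqref{eps}. Suppose either that $\Lambda^2\eps\to0$, or that $A=\mathcal N_n$ and $\eps\to0$. Then
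\[
\sup_{0<x<1}\Big|\Pr(\mathcal G_n>x)-\sum_{k=1}^q(-1)^{k-1}\binom qk(1-kx)_+^{q-1}\Big|\longrightarrow0.
\]
\end{theorem}
\noindent{\it Proof.} Given in Appendix A.5.

In particular, Fisher's $p$-value for a constant AHS is asymptotically valid on the whole grid when $a_\tau=o\{1/(\tau\log\tau)\}$. No candidate frequencies have to be chosen in advance.

\section{Conclusion}
We have shown that the independent chi-square approximation of the AHP extends to arbitrary sets of Fourier frequencies, and we have identified the strong mixing rate required for each set size. We do not claim that the exponents in \eqref{main} are optimal. Also, Theorem~\ref{t2} concerns the joint distribution, so an individual statistic such as the maximum over the whole grid may tolerate slower mixing.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\subsection*{A.1 Lemmas and Proofs}
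We use the covariance inequality of \cite{ibr}. If $Y$ is a function of $(y_t)_{t\le s}$ and $Y'$ is a function of $(y_t)_{t\ge s+\tau}$, then
\begin{equation}\label{cov}
|\mathrm{Cov}(Y,Y')|\le4a_\tau\|Y\|_\infty\|Y'\|_\infty.
\end{equation}
Since $a_\tau$ is nonincreasing, so is its weighted average $2S_L/\{L(L+1)\}$. Hence
\begin{equation}\label{mono}
a_L\le2S_L/L^2,\qquad S_L/L^2\le2S_{L'}/L'^2\quad(L\ge L').
\end{equation}

In Lemmas 1 and 2, $V_t$ is a fixed function of $y_t$ with $|V_t|\le1$ and $\E V_t=0$, and $V=(V_1,\dots,V_n)$. Let $\gamma_V(k)=\E V_0V_k$. For an integer $1\le L\le n$, put $\bar\gamma(k)=(1-|k|/L)_+\gamma_V(k)$. The circulant matrix $c_{st}=\sum_{j\in\mathbb Z}\bar\gamma(t-s+jn)$ has eigenvalues
\[
\sum_k\bar\gamma(k)e^{-\ii\omega_\nu k}=L^{-1}\E\Big|\sum_{t=1}^LV_te^{-\ii\omega_\nu t}\Big|^2\ge0.
\]
Let $G$ be a centered Gaussian vector with this covariance, independent of $\{y_t\}$.

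\begin{lemma}\label{l1}
Let $\Phi\in C^3(\mathbb R^n)$ be bounded, with every partial derivative of order $k$ bounded by $L^{-k}$ for $k=1,2,3$. Then $|\E\Phi(V)-\E\Phi(G)|\le CnS_L/L^3$, where $C$ is absolute.
\end{lemma}
\begin{proof}
Subscripts on $\Phi$ denote partial derivatives. For $r<t$, let
\[
W_{r,t}=(V_1,\dots,V_r,0,\dots,0,G_{t+1},\dots,G_n),\qquad W_t=W_{t-1,t},
\]
with no entries of $V$ when $r\le0$. Replacing $G_t$ by $V_t$ for $t=1,\dots,n$ and expanding at $W_t$ gives
\begin{equation}\label{tay}
\E\Phi(V)-\E\Phi(G)=\sum_t\E\big[(V_t-G_t)\Phi_t(W_t)+\tfrac12(V_t^2-G_t^2)\Phi_{tt}(W_t)\big]+O(n/L^3).
\end{equation}
We have $\sum_u|c_{tu}|\le8S_L$. Gaussian integration by parts therefore yields
\begin{equation}\label{gau}
\begin{aligned}
\E G_t\Phi_t(W_t)&=\sum_{u>t}c_{tu}\E\Phi_{tu}(W_t),\\
\E G_t^2\Phi_{tt}(W_t)&=\gamma_V(0)\E\Phi_{tt}(W_t)+O(S_L/L^3).
\end{aligned}
\end{equation}

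For $0\le k<L$ and $s=t-k\ge1$, we claim that
\begin{equation}\label{key}
\big|\E V_sV_t\Phi_{st}(W_{s-1,t})-\gamma_V(k)\E\Phi_{st}(W_s)\big|
\le\frac{12ka_k+4\sum_{k<i<L}a_i+4La_L}{L^3}.
\end{equation}
First, the variable $V_s\{\Phi_{st}(W_{s-1,t})-\Phi_{st}(W_{s-k-1,t})\}$ is bounded by $k/L^3$. Given $G$, it depends only on observations up to time $s$. By \eqref{cov}, its covariance with $V_t$ is at most $4ka_k/L^3$ in absolute value. Second,
\[
\Phi_{st}(W_{s-k-1,t})=\Phi_{st}(W_{s-L,t})+\sum_{k<i<L}\{\Phi_{st}(W_{s-i,t})-\Phi_{st}(W_{s-i-1,t})\}.
\]
Applying \eqref{cov} to each term bounds the covariance of the left side with $V_sV_t$ by $4a_L/L^2+4\sum_{k<i<L}a_i/L^3$. Third, $W_{s-k-1,t}$ and $W_s$ differ in at most $2k$ coordinates, each difference having absolute mean at most one. Exchanging them costs at most $2k|\gamma_V(k)|/L^3\le8ka_k/L^3$. This proves \eqref{key}. By \eqref{mono}, its right side sums over $0\le k<L$ to $O(S_L/L^3)$.

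Next, telescoping and Taylor's formula give
\[
\Phi_t(W_t)=\Phi_t(W_{t-L,t})+\sum_{s\ge1:\ 0<t-s<L}\{V_s\Phi_{st}(W_{s-1,t})+R_{st}\}.
\]
Here $|R_{st}|\le L^{-3}$, and given $G$ it depends only on observations up to time $s$. Multiply by $V_t$ and apply \eqref{cov}, \eqref{mono} and \eqref{key}:
\[
\E V_t\Phi_t(W_t)=\sum_{s\ge1:\ 0<t-s<L}\gamma_V(t-s)\E\Phi_{st}(W_s)+O(S_L/L^3).
\]
The case $k=0$ of \eqref{key} handles $\E V_t^2\Phi_{tt}(W_t)$. With \eqref{gau}, the difference \eqref{tay} becomes
\[
\sum_{s<t}\{\gamma_V(t-s)\one(t-s<L)-c_{st}\}\E\Phi_{st}(W_s)+O(nS_L/L^3).
\]
For $t-s=k>0$ we have $c_{st}=\bar\gamma(k)+\bar\gamma(n-k)$, and there are $n-k$ such pairs. The absolute values of the coefficients in braces thus sum to at most $(n/L+1)\sum_{0<k<L}k|\gamma_V(k)|\le8nS_L/L$. Since $|\Phi_{st}|\le L^{-2}$, the lemma follows.
\end{proof}

\begin{lemma}\label{l2}
Let $\mathcal W\subset[-1,1]^n$ be a deterministic set with at most $n^6$ elements, and let $f=\sum_{|k|<L}|\gamma_V(k)|$. With probability at least $1-C(n^{-1}+nS_L/L^3)$,
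\[
\max_{w\in\mathcal W}|w^\top V|\le C\big(L\log n+\sqrt{nf\log n}\big).
\]
\end{lemma}
\begin{proof}
We use the usual smooth maximum $\Psi(v)=\log\sum_w2\cosh(w^\top v/L)$. It exceeds $\max_w|w^\top v|/L$ by an amount in $[0,\log(2n^6)]$. Its partial derivatives of order $k\le3$ are joint cumulants of variables bounded by $1/L$, so they are $O(L^{-k})$. Put $R=4\sqrt{nf\log n}/L+\log(2n^6)$. Since $\mathrm{Var}(w^\top G)\le nf$, a union bound gives $\Pr\{\Psi(G)>R\}\le2n^{-2}$. Apply Lemma~\ref{l1} to a constant multiple of $\chi_0(\Psi-R)$, where $\chi_0$ rises smoothly from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. This bounds $\Pr\{\Psi(V)>R+1\}$ as required.
\end{proof}

Define
\[
d_\nu=\frac\eta{\sqrt n}\sum_{t=1}^nu_te^{-\ii\omega_\nu t},\qquad R_n=\max_{\nu\in\mathcal N_n}\big|\sqrt{I_\nu}-|d_\nu|\big|.
\]
Note that $\E|d_\nu|^2=g_n(\omega_\nu)$. The next lemma is a uniform version of the linearization in \cite{cs}. It shares with their proof the treatment of the kinks and the use of convexity \citep{pollard}.

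\begin{lemma}\label{l3}
Assume (C1)--(C3) and let $L=\lceil n^{0.51}\rceil$. Outside an event of probability $C(n^{-0.24}+nS_L/L^3)$, we have $R_n\le n^{-1/5}$. This holds simultaneously for the AHPs with thresholds $\psi'$ satisfying $|\psi'-\psi|\le n^{-0.49}$, with $d_\nu$ unchanged.
\end{lemma}
\begin{proof}
We may take $n$ large. Let $r=n^{-0.48}$ and $b_t=\alpha\one(U_t>\psi)-(1-\alpha)\one(U_t<-\psi)$. Apply Lemma~\ref{l2} with all Fourier sine and cosine vectors. For $V_t=u_t/\psi$ we have $f\le C$. For the centered versions of $\ddot\rho_{\alpha,\psi}(U_t)$ and $b_t$ we have $f\le2L$. With the stated probability, $\max_{0\le\nu<n}|n^{-1}\sum_tV_te^{-\ii\omega_\nu t}|$ is therefore $O(n^{-0.49}\log n)$ in the first case and $O(n^{-0.24})$ in the other two.

Call $t$ exceptional if $U_t$ is within $3r$ of $\{-\psi,0,\psi\}$. By (C1) and Markov's inequality, the fraction of exceptional times is at most $n^{-0.24}$, except with probability $O(n^{-0.24})$. We work on the intersection of these events.

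The map $(u,\psi')\mapsto\dot\rho_{\alpha,\psi'}(u)$ is piecewise affine and is $1$-Lipschitz in each argument. For $\|\theta\|\le r$, the identity
\[
\dot\rho_{\alpha,\psi'}(U_t-\x_t^\top\theta)=u_t-\ddot\rho_{\alpha,\psi}(U_t)\x_t^\top\theta+(\psi'-\psi)b_t
\]
is thus exact at nonexceptional times and has error at most $6r$ at the others. The entries of $\x_t\x_t^\top$ involve only the frequencies $0$, $\omega_\nu$ and $\omega_{2\nu}$. Also $n^{-1}\sum_t\x_t=\mathbf e_1=[1,0,0]^\top$ and $n^{-1}\sum_t\x_t\x_t^\top=\mathbf D=\mathrm{diag}(1,\frac12,\frac12)$. The gradient of $Q(\theta)=n^{-1}\sum_t\rho_{\alpha,\psi'}(U_t-\x_t^\top\theta)$ therefore satisfies
\[
\nabla Q(\theta)=\eta^{-1}\mathbf D(\theta-\theta^*)+O(n^{-0.72}),\qquad
\theta^*=\eta\mathbf D^{-1}\Big\{\frac1n\sum_tu_t\x_t+(\psi'-\psi)(\E b_0)\mathbf e_1\Big\},
\]
uniformly in $\nu$, $\psi'$ and $\|\theta\|\le r$. Moreover $\|\theta^*\|=o(r)$.

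It follows that $(\theta-\theta^*)^\top\nabla Q(\theta)>0$ on the sphere $\|\theta-\theta^*\|=n^{-0.7}$. By convexity, every minimizer lies within distance $n^{-0.7}$ of $\theta^*$. Since $(\sqrt n/2)\|(\theta_2^*,\theta_3^*)\|=|d_\nu|$, the claim follows.
\end{proof}

Let $Z_\nu=d_\nu/\sqrt{\sigma_\nu}$ for $\nu\in A$. Let $\xi_\nu$ be independent complex variables with independent $N(0,\frac12)$ real and imaginary parts, so that $|\xi_\nu|^2$ is standard exponential. We identify $\mathbb C^A$ with $\mathbb R^{2q}$. Write $|\partial^kF|$ for the sum of the absolute values of all partial derivatives of $F$ of order $k$, taken over ordered tuples of coordinates.

\begin{lemma}\label{l4}
Let $\Lambda$ be any number in $[1,n]$, define $\ell$ and $\eps$ by \eqref{eps}, and let $\sigma_\nu\ge g_*$. If $F\in C^3$ is bounded and $|\partial^kF|\le M\Lambda^{k/2}$ for $k=1,2,3$, then $|\E F(Z)-\E F(\xi)|\le CM\eps$.
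\end{lemma}
\begin{proof}
Let $V_t$ be a fixed multiple of $u_t$ with $|V_t|\le1$. Then $Z$ is a linear function of $V$ with coefficients $O(n^{-1/2})$. As a function of $V$, $F(Z)$ has partial derivatives of order $k$ bounded by $CM(\Lambda/n)^{k/2}\le C'M\ell^{-k}$. By Lemma~\ref{l1} with $L=\ell$, replacing $V$ by $G$ costs at most $CMnS_\ell/\ell^3\le CM\Lambda S_\ell/\ell$.

The Fourier sine and cosine vectors are orthogonal eigenvectors of $(c_{st})$. The resulting Gaussian vector $Z'$ thus has independent real coordinates, with variances $g_\ell(\omega_\nu)/(2\sigma_\nu)$. Take $\xi$ independent of $Z'$, differentiate $\E F(\sqrt sZ'+\sqrt{1-s}\,\xi)$ in $s$, and integrate by parts. This gives
\[
|\E F(Z')-\E F(\xi)|\le M\Lambda\max_{\nu\in A}|g_\ell(\omega_\nu)/\sigma_\nu-1|\le CM\eps.\qedhere
\]
\end{proof}

\subsection*{A.2 Proof of Theorem 1 and Corollary 1}
Let $K\ge16$, $B=K\sqrt\Lambda$ and $r_\nu=\sqrt{x_\nu/\sigma_\nu}$. We first prove that
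\begin{equation}\label{tv}
d_{\rm TV}(\mathcal X,\mathcal X^*)\le C\Big(K^3\eps+\frac{1+m}K\Big)+\Pr(R_n>\sqrt{g_*}/B).
\end{equation}
For $z\in\mathbb C^A$, put
\[
w_\nu=\sqrt{1+B^2|z_\nu|^2}-Br_\nu,\qquad J(z)=\sum_{\nu\in A}\sech w_\nu,\qquad N(z)=\{\nu:|z_\nu|>r_\nu\}.
\]
We have $0\le w_\nu-B(|z_\nu|-r_\nu)\le1$ and $\sech2>1/4$. Hence
\begin{equation}\label{gap}
J(z)<1/4\quad\Longrightarrow\quad\big||z_\nu|-r_\nu\big|>1/B\ \text{ for all }\nu\in A.
\end{equation}
Fix a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,1/10]$ and to $0$ on $[1/5,\infty)$. For any family $\mathcal E$ of subsets of $A$, let
\[
F(z)=\varphi\{J(z)\}\,\one\{N(z)\in\mathcal E\}.
\]
By \eqref{gap}, the indicator is locally constant on $\{J<1/4\}$, and $F$ vanishes on $\{J>1/5\}$. So $F$ is smooth. Each summand of $J$ depends on two real coordinates, and its derivatives of order $k\le3$ are bounded by $CB^k$ times the summand itself. Thus $|\partial^kJ|\le CB^kJ$, and the chain rule gives $|\partial^kF|\le CB^k$. Lemma~\ref{l4} applies with $M=CK^3$.

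If $F(Z)>0$ and $R_n\le\sqrt{g_*}/B$, then $\mathcal X=N(Z)\in\mathcal E$ by \eqref{gap}. Also $N(\xi)$ has the law of $\mathcal X^*$. Consequently,
\[
\Pr(\mathcal X\in\mathcal E)\ge\Pr(\mathcal X^*\in\mathcal E)-10\,\E J(\xi)-CK^3\eps-\Pr(R_n>\sqrt{g_*}/B).
\]
As $\mathcal E$ is arbitrary, \eqref{tv} follows once we show $\E J(\xi)\le C(1+m)/K$.

The variable $|\xi_\nu|$ has density $2se^{-s^2}$, and $\sech w_\nu\le2e\exp(-B||z_\nu|-r_\nu|)$. Write $r=r_\nu$. If $r\le B/4$, then
\[
\E e^{-B||\xi_\nu|-r|}\le2e^{-r^2}\int_{\mathbb R}(r+|v|)e^{-B|v|/2}\,dv
\le\frac{C(1+r)e^{-r^2}}B\le\frac{C'}K\Big(e^{-r^2}+\frac1q\Big).
\]
For $r>\sqrt\Lambda$, the last step uses the fact that $re^{-r^2}$ decreases on $[1,\infty)$. If $r>B/4$, the same expectation is at most
\[
\Pr(|\xi_\nu|>r/2)+e^{-Br/2}\le2e^{-K^2\Lambda/64}\le C/(qK).
\]
Summing over $\nu$ proves \eqref{tv}.

For the first bound in \eqref{main}, we may assume that $(1+m)^3\eps$ is below a small constant. Since $\eps\ge\Lambda/\ell\ge\Lambda^{3/2}/(2\sqrt n)$, this forces $n$ to be large. Take $K=\{(1+m)/\eps\}^{1/4}$. Then $16\le K\le\eps^{-1/3}$, so $B\le2n^{1/6}$ and $\sqrt{g_*}/B\ge n^{-1/5}$. For the value of $L$ in Lemma~\ref{l3}, \eqref{mono} gives $nS_L/L^3\le2nS_\ell/\ell^3\le2\eps$. Therefore
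\begin{equation}\label{rn}
\Pr(R_n>n^{-1/5})\le C(n^{-0.24}+\eps)\le C'\eps^{1/4},
\end{equation}
and \eqref{tv} gives the first bound. With an estimated threshold, only $\Pr(|\hat\psi-\psi|>n^{-0.49})$ has to be added in \eqref{rn}.

For the second bound, assume $\eps<1$ and let $m_0=\log(1/\eps)$. We must compare $\Pr(\mathcal X=\emptyset)$ with $\Pr(\mathcal X^*=\emptyset)$. If $m\le m_0$, the first bound applies directly. If $m>m_0$, raise the levels until $m=m_0$. This increases both probabilities, and afterwards both are at most $e^{-m_0}+C(1+m_0)^{3/4}\eps^{1/4}$. In either case the difference is $O(\eps^{1/5})$. This proves Theorem~\ref{t1}.

In Corollary~\ref{c1}(i), $S_\ell/\ell\to0$ and $g_\ell\to g$ uniformly. Apply Theorem~\ref{t1} with scales $g(\lambda_j)$ to the coordinates where $g(\lambda_j)>0$. The other coordinates tend to zero in probability, because $\E|d_{\nu_j}|^2\to0$ and $R_n=o_P(1)$. In (ii), $S_\ell/\ell=o(1/\log n)$, and \eqref{cov} gives
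\[
\sup|g-g_\ell|\le C\Big\{S_\ell/\ell+\sum_{\tau\ge\ell}|\gamma(\tau)|\Big\}.
\]
So $\eps\to0$ in both cases of (ii). In (iii), the same inequality gives
\begin{equation}\label{poly}
\eps=O(\Lambda\ell^{1-a})=O(n^{-(a-1)/2}\log^2n),
\end{equation}
and the claim follows from \eqref{main}.\qed

\subsection*{A.3 Proof of Theorem 2}
By Karamata's theorem, $\sum_{1\le\tau<\ell}1/h(\tau)\sim\ell/h(\ell)$. Hence $\eps=O\{\Lambda/h(\ell)\}$, and (i) follows from Theorem~\ref{t1}. For (ii), fix $\lambda\in(0,\pi)$.

\medskip\noindent{\it Construction.}
Let $\kappa\in(0,1/8]$. For $j\ge1$, put
\[
\kappa_j=\kappa/h(2^j),\qquad p_j=(2\kappa_j-\kappa_{j+1})4^{-j}\in[\kappa_j4^{-j},\,2\kappa_j4^{-j}].
\]
An interval of level $j$ is a set $\{k,\dots,k+2^j-1\}$ with $k\in\mathbb Z$. Declare each such interval \emph{active} with probability $p_j$, independently over $j$ and $k$. An active interval is \emph{retained} if it meets no other active interval of the same or a higher level. Retained intervals are disjoint. The probability $s_j$ that an active interval of level $j$ is retained satisfies $1-s_j\le\sum_{i\ge j}2^{i+1}p_i\le4\kappa\le1/2$.

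Independently give each interval three independent marks: a fair switch $b\in\{0,1\}$, a uniform phase $\phi\in[0,2\pi)$, and a sign $\varsigma$ with $\Pr(\varsigma=-1)=\kappa_j/(2\kappa_j-\kappa_{j+1})$. On the first half of a retained interval starting at $k$, let
\[
Y_t=b\,s_j^{-1/2}\cos\{\lambda(t-k)+\phi\}.
\]
On its second half, multiply this expression by $\varsigma$. Elsewhere let $Y_t=0$.

Let $e_t$ be independent uniform variables on $[-1,1]$, independent of everything above, and let $c_0=\min(\alpha,1-\alpha)\psi/3$. Define $y_t\in(-\psi,\psi)$ by $\dot\rho_{\alpha,\psi}(y_t)=c_0(Y_t+e_t)$. This process is strictly stationary and has a bounded density. It has $\mu=0$ and $u_t=c_0(Y_t+e_t)$, and it satisfies (C1).

\medskip\noindent{\it The spectrum is constant.}
Let $T_j(\tau)=(2^j-|\tau|)_+$. Consider the pattern of length $2^j$ that equals $1$ on its first half and $\varsigma$ on its second half. The sum of its products at lag $\tau$ is $T_j(\tau)$ if $\varsigma=1$, and $4T_{j-1}(\tau)-T_j(\tau)$ if $\varsigma=-1$. The phases make distinct intervals uncorrelated, and the amplitude cancels the retention probability. Thus
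\begin{align*}
\E Y_0Y_\tau&=\frac{\cos\lambda\tau}4\sum_{j\ge1}4^{-j}\big[(\kappa_j-\kappa_{j+1})T_j(\tau)+\kappa_j\{4T_{j-1}(\tau)-T_j(\tau)\}\big]\\
&=\frac{\cos\lambda\tau}4\sum_{j\ge1}\big\{\kappa_j4^{1-j}T_{j-1}(\tau)-\kappa_{j+1}4^{-j}T_j(\tau)\big\}
=\frac{\kappa_1}4\one(\tau=0).
\end{align*}
So (C3) holds and the AHS is a constant $g>0$.

\medskip\noindent{\it Mixing.}
The probability that some active interval of length at least $\tau/4$ meets $[0,\tau]$ is at most
\[
\sum_{2^j\ge\tau/4}(\tau+2^j)p_j\le\frac{80\kappa}{\tau\,h(\max(1,\tau/4))}\le\frac{C_h\kappa}{\tau h(\tau)}.
\]
Outside this event, the active intervals meeting $(-\infty,0]$ lie in $(-\infty,\tau/4)$, and the active intervals meeting those lie in $(-\infty,\tau/2)$. Then $(y_t)_{t\le0}$ agrees with the sequence built from the intervals contained in $(-\infty,\tau/2)$ alone. Likewise, $(y_t)_{t\ge\tau}$ agrees with the sequence built from the intervals contained in $(\tau/2,\infty)$. These two sequences are independent, so $a_\tau\le3C_h\kappa/\{\tau h(\tau)\}$. For small $\kappa$, the process belongs to $\mathcal P_h$. Since $S_L\le2L$, Lemma~\ref{l3} gives $\Pr(R_n>n^{-1/5})\to0$.

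\medskip\noindent{\it The effect of one burst.}
Pass to a subsequence on which $\Lambda/h(\ell)$ is bounded away from zero. Fix $T\ge1$. The positive constants $c_1,c_2,\dots$ below do not depend on $T$, and $n$ is large in terms of $T$. Choose $j$ with $H=2^{j-1}\in[T\ell,2T\ell)$. By slow variation, $np_j\ge c_1/T^2$. The number $N$ of retained intervals of level $j$ inside $[1,n]$ satisfies $\E N\ge np_j/4$ and $\E N^2\le\E N+(np_j)^2$. Hence
\[
\Pr(N\ge1)\ge(\E N)^2/\E N^2\ge c_2/T^2.
\]

Choose a set $A'$ of $q'=\min(q,\lfloor n^{1/3}\rfloor)$ indices with $\vartheta_\nu=\omega_\nu-\lambda\in[\pi/(3H),2\pi/(3H)]$. This is possible because the band contains at least $n/(6H)-1$ Fourier frequencies. Note that $1+\log q'\ge\Lambda/4$. For $\nu\in A'$, a retained interval of level $j$ inside $[1,n]$ contributes $b\{e^{\ii\phi}D_\nu+O(n^{-1/2})\}$ to $d_\nu$, where $D_\nu$ does not depend on $(b,\phi)$ and
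\[
|D_\nu|=\frac{\eta c_0}{2\sqrt{ns_j}}\,\big|1+\varsigma e^{-\ii H\vartheta_\nu}\big|\,\frac{\sin(H\vartheta_\nu/2)}{\sin(\vartheta_\nu/2)}
\ge\frac{\eta c_0H}{\pi\sqrt n}\ge5\Theta,\qquad\Theta=\frac{\eta c_0T}{5\pi\sqrt\Lambda}.
\]
The error term comes from geometric sums at the frequency $\omega_\nu+\lambda$, which stays away from $2\pi\mathbb Z$.

We claim that, for any real numbers $z_\nu$,
\begin{equation}\label{anti}
\Pr(|d_\nu|\le z_\nu\text{ for all }\nu\in A')+\Pr(|d_\nu|>z_\nu+2\Theta\text{ for some }\nu\in A')\ge\tfrac16\Pr(N\ge1).
\end{equation}
On $\{N\ge1\}$, take the leftmost of the $N$ intervals and condition on everything except its marks $(b,\phi)$. Let $d_\nu^\circ$ be the value of $d_\nu$ when $b=0$. If $|d^\circ_\nu|\le z_\nu$ for all $\nu\in A'$, the first event has conditional probability at least $1/2$. Otherwise, pick $\nu$ with $|d_\nu^\circ|>z_\nu$. With conditional probability $1/6$, we have $b=1$ and the angle between $e^{\ii\phi}D_\nu$ and $d_\nu^\circ$ is at most $\pi/3$; any reference direction will do if $d_\nu^\circ=0$. In that case $|d_\nu|\ge|d_\nu^\circ|+|D_\nu|/2-O(n^{-1/2})>z_\nu+2\Theta$. This proves \eqref{anti}.

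\medskip\noindent{\it Comparison with independent exponentials.}
Let $\sigma$ be any scales with $\Delta=\Delta_n(A',\sigma)\le1/5$. Since $\E|d_\nu|^2=g$, Markov's inequality gives $\Pr(I_\nu\le9g)\ge3/4-o(1)$, uniformly in $\nu$. Hence $1-e^{-9g/\sigma_\nu}\ge1/2$, and so $\sigma_\nu\le13g$.

Let $v=\Theta\sqrt\Lambda/(4\sqrt{13g})=c_3T$, with $T$ large enough that $v\ge1$. Put $r=\sqrt{(\log q'-v)_+}$ and $r'=\sqrt{\log q'+v}$. Then $r'-r\le2v/r'\le4v/\sqrt\Lambda$, so $(r'-r)\sqrt{\sigma_\nu}\le\Theta$. Apply \eqref{anti} with $z_\nu=r\sqrt{\sigma_\nu}-\Theta/2$. Since $\Pr(R_n>\Theta/2)\to0$,
\[
\Pr\Big(\max_{A'}I_\nu/\sigma_\nu\le r^2\Big)+\Pr\Big(\max_{A'}I_\nu/\sigma_\nu>r'^2\Big)\ge\frac{c_2}{6T^2}-o(1).
\]
For independent standard exponentials, the left side is at most $\exp(-e^v)+e^{-v}\le2e^{-c_3T}$. Therefore $2\Delta\ge c_2/(6T^2)-2e^{-c_3T}-o(1)$, uniformly over these scales. For a large fixed $T$, it follows that $\inf_\sigma\Delta_n(A',\sigma)$ stays away from zero along the subsequence. Enlarging $A'$ to a set of size $q$ cannot decrease the distance.\qed

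\subsection*{A.4 Proof of Theorem 3}
We may assume $a<2$. Lemma~\ref{l4}, \eqref{tv} and \eqref{poly} apply to any bounded centered score, so it remains to bound $R_n$. Put
\[
\delta=\frac{a-1}{100},\qquad r=n^{-1/2+\delta},\qquad b=n^{-1/2-2\delta},\qquad L=\lceil n^{1/2-6\delta}\rceil.
\]
Then $nS_L/L^3=O(nL^{-1-a})=O(n^{-32\delta})$. The grid $\mathcal Z=b\mathbb Z\cap[-3r,3r]$ has $O(n^{3\delta})$ points. For $z\in\mathcal Z$, let $V_t^z$ be the centered version of $\one(U_t\le z)-\one(U_t\le0)$. Its autocovariance at lag $k$ is $O\{\min(r,|k|^{-a})\}$. In Lemma~\ref{l2} we therefore have $f=O(r^{1-1/a})=O(n^{-12\delta})$.

For $\|\theta\|\le r$, let $z_t$ be $\x_t^\top\theta$ rounded down to the grid. For each $\nu$, the vector $(z_t)_t$ is determined by the position of $\theta$ relative to $n|\mathcal Z|$ planes in $\mathbb R^3$, so it takes $O(n^{3+9\delta})$ values. For each $z$, apply Lemma~\ref{l2} to $V^z$, with the weights given by the coordinates of $\one(z_t=z)\x_t$ and $\one(z_t+b=z)\x_t$ for all $\nu$ and $\theta$. Summing over $z$, we obtain with probability $1-O(n^{-29\delta})$ that
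\[
\Big\|\sum_tV_t^{z_t}\x_t\Big\|+\Big\|\sum_tV_t^{z_t+b}\x_t\Big\|=O(n^{1/2-3\delta}\log n)=O(nb),
\]
uniformly in $\nu$ and $\theta$. The first coordinates of these sums show that $\sum_t\one(z_t<U_t\le z_t+b)=O(nb)$, which bounds the effect of rounding. Also $\Pr(U_0\le z)-\alpha=f_U(0)z+O(z^2)$ and $r^2=O(b)$. A subgradient of the quantile regression objective thus satisfies
\[
\frac1n\sum_t\{\one(U_t\le\x_t^\top\theta)-\alpha\}\x_t=\eta^{-1}\mathbf D(\theta-\theta^*)+O(b),\qquad
\theta^*=\frac\eta n\mathbf D^{-1}\sum_tu_t\x_t.
\]
Lemma~\ref{l2} applied to $u_t$ gives $\max_\nu\|\theta^*\|=o(r)$ with probability $1-O(n^{-32\delta})$. The convexity argument of Lemma~\ref{l3}, on the sphere of radius $n^{-1/2-\delta}$, now yields $\Pr(R_n>n^{-\delta})=O(n^{-29\delta})$.

Take $K=n^{\delta/2}$ in \eqref{tv}, use \eqref{poly}, and reduce to $m\le\log n$ by raising the levels as in A.2. This gives $\Delta_n(\mathcal N_n,\sigma)=O(n^{-\delta/2}\log n)$.\qed

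\subsection*{A.5 Proof of Corollary 2 and Theorem 4}
For nonnegative weights summing to one, let $Q(z)=\sum_{\nu\in A}W_\nu|z_\nu|^2$. Fix a smooth $\chi$ that is constant on $[3,\infty)$ and satisfies $\min\{(x-1)^2,1\}\le\chi(x)\le(x-1)^2$. Then $|\partial^k(\chi\circ Q)|\le C$ for $k\le3$, and $\E\chi\{Q(\xi)\}\le\sum W_\nu^2$. For any choice of $\Lambda$ in Lemma~\ref{l4},
\begin{equation}\label{avg}
\E\min[\{Q(Z)-1\}^2,1]\le\sum_\nu W_\nu^2+C\eps.
\end{equation}
By the triangle inequality,
\begin{equation}\label{tri}
\Big|\Big(\sum_\nu W_\nu I_\nu\Big)^{1/2}-\Big(\sum_\nu W_\nu|d_\nu|^2\Big)^{1/2}\Big|\le R_n.
\end{equation}
For Corollary~\ref{c2}, Lemma~\ref{l3} gives $R_n=o_P(1)$. If $g(\lambda)>0$, apply \eqref{avg} to the smoothing window with $\Lambda=1$ and $\sigma_\nu=g(\lambda)$, so that $\eps\to0$. If $g(\lambda)=0$, then $\E\sum W_\nu|d_\nu|^2\to0$. In both cases \eqref{tri} completes the proof.

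The sum in Theorem~\ref{t4} is the survival function of $\mathcal G_q^*=\max_{\nu\le q}E_\nu/\sum_{\nu\le q}E_\nu$ \citep{fisher}. By passing to subsequences, we may assume that $q$ is constant or that $q\to\infty$. For constant $q$, the claim follows from Theorem~\ref{t1}, the continuous mapping theorem and the continuity of the law of $\mathcal G_q^*$.

Let $q\to\infty$ and take $W_\nu=1/q$. We show that $Q(Z)=1+o_P(1/\Lambda)$. If $\Lambda^2\eps\to0$, this follows from \eqref{avg}. If $A=\mathcal N_n$ and $\eps\to0$, then \eqref{cov} and \eqref{mono} give
\[
\mathrm{Var}\Big(n^{-1}\sum_tu_t^2\Big)\le C(\ell/n+a_\ell)=O(n^{-1/2}).
\]
Parseval's identity and $\E|d_\nu|^2\le C$ then show that $g_0Q(Z)=\eta^2\gamma(0)+O_P(n^{-1/4})$. Finally,
\[
\eta^2\gamma(0)=n^{-1}\sum_{\nu=0}^{n-1}g_\ell(\omega_\nu)=g_0+O(\eps/\Lambda+1/n).
\]

By \eqref{rn} and \eqref{tri}, we obtain $q^{-1}\sum_{\nu\in A}I_\nu=g_0+o_P(1/\Lambda)$ in both cases. By Theorem~\ref{t1}, $\max_{\nu\in A}I_\nu/g_0-\log q$ converges to the standard Gumbel law, and hence so does $q\mathcal G_n-\log q$. The same holds for $q\mathcal G_q^*-\log q$. Since this law is continuous, both distribution functions converge to it uniformly.\qed
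\end{document}
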